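# Committees More Demanding Than Any Dictator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A committee must enact or block a policy that is either good or bad. A lobbyist who wants it enacted designs a public experiment, and members may investigate at a cost. Akkar (2025) shows that, in lobbyist-preferred equilibrium, a dictatorship dominates every voting mechanism. I solve the design problem when members also hold private signals and may vote sequentially. I assume that signals are finite and conditionally independent, that none proves the policy good, that the marginal cost of certainty is infinite, and that two members other than the most-demanding one differ in their biases. The best attainable standard of proof is then the one the most-demanding member would require after her *worst* signal, however unlikely that signal is. An explicit sequence of finite procedures without transfers enforces this standard in the limit, while information costs and the probability of blocking a good policy vanish. If that member has any chance of discovering that the policy is bad, simultaneous voting approaches the first best. Public lobbying matters: if the lobbyist can address members privately and they cannot investigate, no finite procedure improves on dictatorship by more than $O(\sqrt\varepsilon)$, where $\varepsilon$ measures the informativeness of their signals.

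## 1 Introduction

> *Ambition must be made to counteract ambition.*
> James Madison, *Federalist* No. 51

A committee would like to tell a lobbyist: prove your case, or we will block your policy. The threat seems empty. Once the evidence is merely good enough, every member wants the policy enacted, and the lobbyist knows it.

Akkar (2025) turns this observation into a theorem. His committee members agree that good policies should pass and bad ones should fail, but weigh the two errors differently. They hear a lobbyist's experiment and may then investigate at a cost. In the equilibrium the lobbyist prefers, no voting mechanism does better than leaving the decision to the member who is hardest to convince.

Those members know nothing of their own when they arrive. I ask what the best procedure is when they may know something, and when they need not vote simultaneously.

Theorem 1 gives the answer. Let $q^*$ be the lowest public belief at which every member, deciding alone, would enact the policy outright *whatever her private signal*. No procedure can hold the lobbyist to a higher standard of proof than $q^*$. Under the assumptions listed in the abstract, a *drafting auction* comes arbitrarily close to holding him to $q^*$. It almost never blocks a good policy, and members spend almost nothing on information.

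The standard $q^*$ depends on how bad a member's signal can be, and not on how often she receives it. Take three members who cannot investigate. Each loses $1$ from a bad policy, they gain $0.50$, $0.51$ and $0.52$ from a good one, and the prior is one half. Every dictatorship enacts at least half of all bad policies. Now give one member a one-in-a-million chance of spotting a bad policy. Every dictatorship still enacts at least half of them. Yet a finite simultaneous voting mechanism makes both errors as rare as we please.

Three observations explain how so little information can do so much.

**1) A rare doubt gives like-minded members something to disagree about.**

Let one member review the policy. If her vote is at all informative, the committee must decide how heavily to rely on it. Two other members with different biases answer this question differently, even when both want the policy enacted.

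**2) An auction turns this disagreement into gridlock.**

Each of the two names a probability with which the policy may proceed, and the lower number applies. Whoever names it gets slightly more say over how the reviewer's vote is used. Undercutting a rival costs very little and wins a prize. So they undercut each other until the policy is almost certainly blocked.

**3) The lobbyist can end the gridlock only by removing the doubt.**

The prize loses its value when the reviewer approves whatever her signal. That takes evidence of strength $q^*$, and the lobbyist supplies it.

### Contribution and Literature

The closest paper is Akkar (2025). I use his payoffs, his equilibrium selection and his three criteria for comparing mechanisms. Part (a) of Theorem 1 adapts his argument to private signals and sequential procedures. The main contribution is that this bound can be approached. It follows that the dominance of dictatorship can be overturned by arbitrarily little private information.

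Two further results show that it matters who hears the lobbyist. If he can address members privately, and they cannot investigate, dictatorship remains dominant up to an error that vanishes with their information, uniformly over all finite procedures (Theorem 2). If instead the committee can keep his evidence from a member who would investigate at the prior, and two others differ in their biases, it approaches the first best without any private signals (Proposition 3).

Alonso and Câmara (2016), Bardhi and Guo (2018), Chan et al. (2019) and Heese and Lauermann (2025) study the persuasion of voters under majority or quota rules. Gershkov and Szentes (2009) design sequential procedures for committees that face no lobbyist. Kolotilin et al. (2017) and Matysková and Montes (2023) study a single receiver who holds or acquires information. In Tsakas, Tsakas and Xefteris (2021), a receiver extracts information by committing to changes in her own payoffs. The committee here controls only the probability of enactment.

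The auction borrows two ideas. Using a small reward to unravel a large decision in many small steps is due to Abreu and Matsushima (1992), and the bidding is a version of Basu's (1994) traveller's dilemma. The difficulty is to find the reward. There is no money, there are two outcomes, and the bidders may rank them in the same way. I build the reward from another member's equilibrium vote, and show that it keeps its value whatever the bidders choose to learn. Pei and Strulovici (2021) study implementation with costly information when transfers are available.

### Outline

Section 2 sets out the model. Section 3 studies members who decide alone, and records some properties of best responses. Section 4 states and proves Theorem 1. Section 5 treats private lobbying, blind review and the limits of the results.

## 2 The Model

The policy is good ($\omega=1$) with probability $p\in(0,1)$, and otherwise bad ($\omega=0$). There are $N$ members. Enactment gives member $i$ the payoff $u_i>0$ if the policy is good and $-1$ if it is bad. Blocking gives $0$. Her expected payoff from enactment at belief $q$ is
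$$v_i(q)=(1+u_i)q-1 .$$

The lobbyist maximises the probability of enactment. He chooses a public experiment at no cost, that is, a distribution of *interim beliefs* $r$ with mean $p$.

Member $i$ observes a free private signal $s_i$, drawn from a finite set with probabilities $f_i(s\mid\omega)$. No signal proves the policy good: $f_i(s\mid 0)>0$ for all $s$. Her worst signal has likelihood ratio
$$\ell_i=\min_s\frac{f_i(s\mid 1)}{f_i(s\mid 0)}\in[0,1].$$
Akkar's members have $\ell_i=1$. If $\ell_i=0$, member $i$ has some chance of discovering that the policy is bad.

Each member either cannot investigate, or can privately run any experiment. In the second case, moving from belief $b$ to a random posterior $q$ costs her $\mathbb E\,c_i(q)-c_i(b)$. The function $c_i$ is continuous and convex on $[0,1]$, and its slope tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Akkar does not impose this slope condition. The entropy cost satisfies it. All signals and experiments are independent given the state.

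A *procedure* is a finite game form, fixed before the lobbyist moves, that calls each member at most once. A called member receives a private message, may investigate, and casts a vote. Who is called, what she is told, and the final probability of enactment depend only on chance and earlier votes. In particular, the procedure cannot condition on the lobbyist's evidence. As in Akkar (2025), some way of voting must enact the policy with certainty. A procedure is *simultaneous* if it always calls everyone and tells them nothing.

After each $r$, members play a Bayes–Nash equilibrium. An equilibrium of the whole game is *lobbyist-preferred* if the experiment and the continuation equilibria maximise the probability of enactment.

Pooling experimental outcomes that lead to the same vote weakly lowers costs. So I describe a strategy by the distribution of the member's vote given her signal, her message and the state. For a member who cannot investigate, it does not depend on the state.

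These strategies form a compact convex set. Payoffs are jointly continuous in $r$ and the strategies, and concave in a member's own strategy, because $(x_0,x_1)\mapsto(x_0+x_1)\,c_i\big(x_1/(x_0+x_1)\big)$ is continuous and convex. Hence continuation equilibria exist, and the highest equilibrium probability of enactment is upper semicontinuous in $r$. A lobbyist-preferred equilibrium therefore exists, as in Kamenica and Gentzkow (2011).

### Virtually Dominant Procedures

The committee wants to minimise:

1. the probability of enacting a bad policy;
2. the probability of blocking a good policy;
3. each member's expected information cost.

A sequence of procedures $M_n$ is *virtually dominant* if the following holds for every $\eta>0$ and all large $n$. On each criterion, every lobbyist-preferred equilibrium of $M_n$ is at most $\eta$ worse than any lobbyist-preferred equilibrium of any procedure.

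## 3 Dictatorships

Let $V_i(b)$ be member $i$'s value when she decides alone and holds belief $b$ *after* seeing her signal. Let $W_i(b)$ be her value when she holds belief $b$ *before* seeing it. Both are continuous by the maximum theorem, and both are at least $\max\{0,v_i(b)\}$.

**Lemma 1.** There is a threshold $\bar q_i\in[(1+u_i)^{-1},1)$ such that $V_i(b)=v_i(b)$ if and only if $b\ge\bar q_i$. Moreover, $W_i(b)=v_i(b)$ if and only if
$$b\ \ge\ q_i^*:=\frac{\bar q_i}{\bar q_i+\ell_i(1-\bar q_i)} .$$

The number $\bar q_i$ is Akkar's upper threshold of persuasion. The number $q_i^*$ is the belief that survives her worst signal without falling below that threshold.

A dictator need not obtain evidence of strength $q_i^*$. Suppose her signal exposes a bad policy with small probability and is otherwise silent, and let $p<\bar q_i$. She enacts only at posteriors of at least $\bar q_i$, so the lobbyist gets at most $p/\bar q_i$. He gets exactly this by splitting the prior between $0$ and the belief from which silence takes her to $\bar q_i$. Her decisions are then no better than if she had no signal, although $q_i^*=1$.

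*Proof of Lemma 1.* If she cannot investigate, take $\bar q_i=(1+u_i)^{-1}$. Otherwise put $v_i^-=\max\{0,-v_i\}$, so that
$$V_i(b)-v_i(b)=\max_{\mathbb E q=b}\ \mathbb E\big[v_i^-(q)-c_i(q)\big]+c_i(b).$$
For $b\in(0,1)$, this is zero if and only if some tangent line $T$ to $c_i$ at $b$ satisfies $c_i-T\ge v_i^-$ on $[0,1]$. That requires $b\ge(1+u_i)^{-1}$.

A tangent at a higher point lies below $T$ on $[0,b]$, and $v_i^-$ vanishes on $[b,1]$. So the property persists as $b$ rises. It holds near $1$, where the slope of $c_i$ is arbitrarily large. Continuity gives the threshold.

Finally, $W_i(b)=v_i(b)$ if and only if every signal of positive probability leaves her belief at or above $\bar q_i$. By Bayes' rule, this means $b\ge q_i^*$. ∎

The next lemma applies to a best response in any procedure. Given the interim belief $r$ and the members' strategies, write
$$G=\Pr(\text{enact and good}\mid r),\qquad H=\Pr(\text{enact and bad}\mid r).$$

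**Lemma 2.** Suppose member $i$ plays a best response.

1. Each vote she casts with positive probability is optimal at the posterior at which she casts it.
2. For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$, $u_i$ and $c_i$, with the following property. If her belief before investigating is at most $1-\delta$, her posteriors are at most $1-\delta'$. If it is at least $\delta$, her posteriors are at least $\delta'$.
3. Her expected information cost is at most $\min\{u_iG,\ 1-r-H\}$.

*Proof.* Part 1 holds because changing a vote requires no further information.

For part 2, let $h(q)$ be her payoff from the best vote at posterior $q$, before costs. Its slopes lie in $[0,1+u_i]$. Write $c[x,y]$ for the slope of the chord of $c_i$ from $x$ to $y$.

Suppose she starts at $b$ and uses posteriors $q'<b<q$. She could pool a little mass from these two into any $z\in(q',q)$. So at $z$, the function $h-c_i$ lies weakly below its chord from $q'$ to $q$. This implies
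$$c[z,q]-c[q',z]\le 1+u_i .$$
If $b\le1-\delta$, let $z\uparrow q$. The left derivative of $c_i$ at $q$ is then at most $1+u_i+c[1-\delta,1]$, which bounds $q$ away from $1$. If $b\ge\delta$, let $z\downarrow q'$. The right derivative at $q'$ is at least $c[0,\delta]-1-u_i$, which bounds $q'$ away from $0$.

For part 3, she could ignore her signal and, after each message, draw her vote from the distribution it has in the good state. This is free and leaves the good-state outcome unchanged. It loses at most $1-r-H$ in the bad state. Using the bad-state distribution instead loses at most $u_iG$. ∎

## 4 A Virtually Dominant Auction

**Definition 1.** Let $q^*=\max_i q_i^*$. A member who attains this maximum is *most-demanding*. Let
$$\beta^*=\min\Big\{1,\ \frac{p\,(1-q^*)}{(1-p)\,q^*}\Big\}.$$

The auction involves a *reviewer* $R$, who votes yes or no, and two *drafters* $A$ and $B$. Other members play no part.

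A *rule* is a point $z=(z^{\rm yes},z^{\rm no})$ on the unit circle. It enacts the policy with probability $(1+z^{\rm yes})/2$ after a yes, and $(1+z^{\rm no})/2$ after a no. As with the spherical scoring rule, a member's favourite point reveals the direction of her payoff vector. Let $Z_n$ consist of $4n$ equally spaced rules, including $(1,0)$.

**Definition 2.** For $n\ge2$, the *drafting auction* $M_n$ runs as follows. Each drafter $i$ secretly submits a ballot consisting of:

- a *bid* $k_i\in\{0,n^{-4},2n^{-4},\dots,1\}$;
- a *draft* $y_i\in Z_n$;
- a function $\varphi_i:Z_n\to Z_n$, which answers the other's draft.

The *redrafts* are $z_A=\varphi_A(y_B)$ and $z_B=\varphi_B(y_A)$. They are *contested* if $|z_A-z_B|\ge n^{-1/4}$. Chance then selects one of three tracks.

1. With probability $1/n$, the reviewer is called, and a fair coin decides whether $y_A$ or $y_B$ is applied to her vote.
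2. With probability $1/n^2$, she is called, and $z_A$ or $z_B$ is applied. If they are contested and the bids differ, the lower bidder's redraft is used with probability $\frac12+\frac1n$. Otherwise a fair coin decides.
3. With the remaining probability $\lambda_n=1-1/n-1/n^2$, the policy takes the *main track*. With probability $\min\{k_A,k_B\}$ the reviewer is called and her vote decides. Otherwise the policy is blocked.

The reviewer is told only that she has been called. In the *simultaneous version*, she votes at the outset, and her vote is used whenever she would have been called.

The policy is enacted with certainty if both drafters bid $1$ and always choose $(1,0)$, and the reviewer votes yes. It is blocked with certainty if they always choose $(0,-1)$ and she votes no. So the simultaneous version is a voting mechanism in Akkar's sense. Apart from the assignment of roles, $M_n$ does not depend on the prior, biases, signals or costs.

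**Theorem 1.**

**(a)** Under any procedure, every lobbyist-preferred equilibrium enacts the policy with probability at least $\min\{1,p/q^*\}$. It therefore enacts a bad policy with conditional probability at least $\beta^*$.

**(b)** Let $R$ be most-demanding, and let $A$ and $B$ be two other members with $u_A\ne u_B$. Along any sequence of lobbyist-preferred equilibria of $M_n$,
$$\Pr(\text{enact}\mid\text{good})\to1,\qquad \Pr(\text{enact}\mid\text{bad})\to\beta^*,$$
and every member's expected information cost tends to $0$. Hence the drafting auctions are virtually dominant.

**(c)** If in addition $\ell_R=0$, then $\beta^*=0$, and (b) also holds for the simultaneous version. Both errors and all information costs then vanish.

Without private signals, Akkar's dictatorship attains the bound in (a). With them, the proof of (b) and (c) has two main steps. An informative review drives the winning bid to zero (Claim 1). And an uninformative review that passes the policy is possible only if the evidence meets the standard $q^*$ (Claim 2).

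*Proof of Theorem 1.* For (a), fix $r\ge q^*$. Let all members ignore their signals, acquire nothing, and vote so that enactment is certain. Messages then reveal nothing about the state. A deviating member can only lower the probability of enactment, so at posterior $q$ she gains at most $v_i^-(q)$. A dictator could gain this much, and by Lemma 1 she does not find it worthwhile. So this is an equilibrium.

If $p\ge q^*$, the lobbyist secures enactment by saying nothing. Otherwise he secures $p/q^*$ by splitting $p$ between $0$ and $q^*$. Good policies account for at most $p$ of this probability, which proves (a).

For (b) and (c), let $\pi_\omega$ be the probability that the reviewer, if called, votes yes in state $\omega$.

**Claim 1.** Fix $\delta>0$ and let $n$ be sufficiently large. Suppose that
$$r\in[\delta,1-\delta],\qquad \pi_0\ge\delta,\qquad|\pi_1-\pi_0|\ge\delta .$$
If both drafters play best responses, then $\min\{k_A,k_B\}=0$ with probability one.

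*Proof.* Constants in $O(\cdot)$ depend only on $\delta$ and the members' biases, signals and costs.

A drafter's *type* $t_i$ is a signal and ballot that occur together with positive probability. Let $P_\omega(t_i)$ be its probability in state $\omega$. No signal proves the policy good, so Lemma 2(2) bounds each type's posterior away from $1$. Since $r\ge\delta$, it follows that $P_0(t_i)>0$ and that $L(t_i)=P_1(t_i)/P_0(t_i)$ is $O(1)$. Put $\rho=r/(1-r)$. The odds of a good policy given both types $t=(t_A,t_B)$ are
$$\rho(t)=\rho\,L(t_A)L(t_B)=O(1).$$

Let $\Pi_\omega=(\pi_\omega,1-\pi_\omega)$, and define
$$g(\theta)=\theta\,\Pi_1-\Pi_0,\qquad w(\theta)=g(\theta)/|g(\theta)| .$$
Since $|\det(\Pi_1,g(\theta))|=|\pi_1-\pi_0|$ and $|\Pi_1|\le1$, we have $|g(\theta)|\ge\delta$. Also,
$$|\det(g(\theta),g(\theta'))|=|\theta-\theta'|\,|\pi_1-\pi_0| .$$
So on bounded sets of $\theta$,
$$|w(\theta)-w(\theta')|=O(|\theta-\theta'|)\quad\text{and}\quad|\theta-\theta'|=O(|w(\theta)-w(\theta')|).\tag{4.1}$$
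For unit vectors $z$ and $z'$,
$$g(\theta)\cdot(z-z')=\tfrac12|g(\theta)|\,\big(|z'-w(\theta)|^2-|z-w(\theta)|^2\big).\tag{4.2}$$
Every unit vector is within $1/n$ of a point of $Z_n$.

Let $\chi=\operatorname{sign}(k_B-k_A)$ if the redrafts are contested, and $\chi=0$ otherwise. Given the ballots, the probabilities of enactment when the reviewer would vote yes and no form the vector
$$d=\lambda_n\min\{k_A,k_B\}\,(1,0)+\frac{y_A+y_B}{4n}+\frac{z_A+z_B}{4n^2}+\frac{\chi\,(z_A-z_B)}{2n^3}+\text{constant}.\tag{4.3}$$
By Lemma 2(1), the ballot of type $t_A$ maximises
$$\sum_{t_B}P_0(t_B)\ g\big(u_A\rho(t)\big)\cdot d ,\tag{4.4}$$
which is a positive multiple of her expected payoff. The weights and the vectors $g$ stay fixed when she changes her ballot. The same holds for $B$.

*Step 1: drafts nearly reveal the drafters' information.* We have $\sum_{t_B}P_0(t_B)L(t_B)=1$. So with $\theta=u_A\rho L(t_A)$, the second term of (4.3) contributes $g(\theta)\cdot y_A/(4n)$ to (4.4). Her draft also affects $z_B$ and $\chi$, but these effects total $O(n^{-2})$.

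Compare $y_A$ with the point of $Z_n$ nearest to $w(\theta)$. By (4.2), optimality requires $|y_A-w(\theta)|^2=O(1/n)$. By (4.1), two types of $A$ who submit the same draft have likelihood ratios within $O(n^{-1/2})$ of each other. The same is true of $B$.

*Step 2: redrafts are nearly ideal against every type of the rival.* Fix $t_A$ and a draft $y$ that $B$ uses. The entry $\varphi_A(y)$ affects only those terms of (4.4) in which $t_B$ drafts $y$. Let $\tilde\rho$ be the $P_0$-weighted average of $\rho(t)$ over these types.

After division by their total weight, the entry contributes $g(u_A\tilde\rho)\cdot z_A/(4n^2)+O(n^{-3})$. As before, (4.2) gives $|z_A-w(u_A\tilde\rho)|^2=O(1/n)$. By Step 1, $\tilde\rho$ is within $O(n^{-1/2})$ of each $\rho(t)$ in the average. Hence, for *every* pair of types $t$,
$$\big|z_i-w\big(u_i\rho(t)\big)\big|=O(n^{-1/2}),\qquad i=A,B.\tag{4.5}$$

*Step 3: either the prize is valuable, or both drafters want to block.* Fix a pair $t$. If the redrafts are contested, then (4.2) and (4.5) give, for large $n$,
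$$g\big(u_A\rho(t)\big)\cdot(z_A-z_B)\ \ge\ \frac\delta2\Big[\big(n^{-1/4}-O(n^{-1/2})\big)^2-O(n^{-1})\Big]\ \ge\ \frac{\delta}{4}\,n^{-1/2}.\tag{4.6}$$
The same inequality holds with $A$ and $B$ exchanged.

If they are not contested, then (4.5) and (4.1) give $|u_A-u_B|\,\rho(t)=O(n^{-1/4})$. Because $u_A\ne u_B$ and $\pi_0\ge\delta$, for large $n$,
$$g\big(u_i\rho(t)\big)\cdot(1,0)=u_i\rho(t)\pi_1-\pi_0<0,\qquad i=A,B.\tag{4.7}$$

*Step 4: bids unravel.* Suppose both drafters make positive bids with positive probability. By symmetry, assume that $B$'s highest bid $\bar k>0$ is no greater than $A$'s highest bid. Take a type of $A$ who bids at least $\bar k$. Let her bid $\bar k-n^{-4}$ instead, keeping the rest of her ballot.

Against types of $B$ who bid below $\bar k$, the minimum bid is unchanged and $\chi$ does not fall. By (4.6), she does not lose.

Against types who bid $\bar k$, the minimum bid falls by exactly $n^{-4}$. If the redrafts are not contested, she strictly gains by (4.7). If they are contested, $\chi$ rises by at least one. By (4.6), her gain per unit of weight is then at least
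$$\frac{1}{2n^3}\cdot\frac\delta4\,n^{-1/2}-O(n^{-4}),$$
which is positive for large $n$.

Some type of $B$ bids $\bar k$, so the deviation strictly increases (4.4). This contradiction proves Claim 1. ∎

**Claim 2.** Under the assumptions of (b), there are numbers $\eta_n\to0$ such that, at every $r$ and in every continuation equilibrium of $M_n$,
$$q^*(G+H)\le G+\eta_n .\tag{4.8}$$
Under the assumptions of (c), the same holds for the simultaneous version.

*Proof.* Suppose not. Then there are $\delta>0$ and a subsequence of beliefs and equilibria with $q^*(G+H)-G\ge\delta$. Along it, $H\ge\delta$, and so $r\le1-\delta$.

The first two tracks have total probability at most $2/n$, so $\pi_0\ge\delta-2/n$. The reviewer can secure $-2/n$ by always voting no, so $u_RG\ge H-2/n$. Thus $r\ge G$ is bounded away from zero.

For large $n$ we have $H>2/n$, so the minimum bid is sometimes positive. Claim 1 therefore forces $\pi_1-\pi_0\to0$. Pass to a subsequence along which $\pi_0$ and $\pi_1$ tend to some $\pi>0$.

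*The sequential version.* Let $\gamma_n\ge\delta$ be the probability that the reviewer is called. Let $b_n$ be her belief on being called, before she takes account of her signal. We may assume $\gamma_n\to\gamma$ and $b_n\to b$. Then $G+H\to\gamma\pi$ and $G\to\gamma\pi b$. So $b<q^*$.

Conditional on being called, her vote decides with probability $1-O(1/n)$. Her conditional payoff is therefore at most $\pi v_R(b)+o(1)$. By behaving as a dictator she could obtain $W_R(b)-o(1)$. Hence
$$\pi v_R(b)\ge W_R(b)\ge0 .$$
This gives $v_R(b)\ge0$, and then $v_R(b)\ge W_R(b)$. Since $b<q^*=q_R^*$, this contradicts Lemma 1.

*The simultaneous version.* Let $\Delta_\omega$ be the amount by which a yes raises the probability of enactment in state $\omega$. Since $H\ge\delta$, we have $\Delta_0\ge\delta-O(1/n)>0$. At posterior $q$, she votes yes only if $qu_R\Delta_1\ge(1-q)\Delta_0$, and no only if the reverse weak inequality holds. So she votes no on discovering that the policy is bad. Also, every posterior at which she votes yes is at least as high as every posterior at which she votes no.

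Let $\xi>0$ be the bad-state probability that her free signal proves the policy bad. The remaining signals have probability $1$ in the good state and $1-\xi$ in the bad state. Within this event, her yes votes have the highest likelihood ratios. Hence $\pi_1/\pi_0\ge1/(1-\xi)$, contradicting $\pi_0,\pi_1\to\pi>0$. ∎

*Decisions.* Consider a lobbyist-preferred equilibrium of $M_n$. If $p\ge q^*$, the policy is always enacted by (a), and costs are zero by Lemma 2(3).

Now let $p<q^*$, and let $\mathbb E$ average over the lobbyist's experiment. By (a) and (4.8),
$$p\ \le\ q^*\,\mathbb E(G+H)\ \le\ \mathbb EG+\eta_n\ \le\ p+\eta_n .$$
Therefore
$$\mathbb E(r-G)\to0,\qquad \mathbb EH\to p/q^*-p .\tag{4.9}$$
These are the two limits asserted in (b).

*Costs.* Fix $\delta>0$. By Lemma 2(3), interim beliefs outside $I=[\delta,1-\delta]$ contribute at most $(1+u_i)\delta$ to member $i$'s expected cost. It suffices to show that the contribution of $I$ vanishes. Below, $K$ is a constant independent of $n$ and of $r\in I$.

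Suppose $q^*<1$, so that every $\ell_i$ is positive. By Lemma 2(2), the drafters' likelihood ratios are bounded away from $0$ and $\infty$. The reviewer's belief when called is then bounded away from $0$ and $1$, so her likelihood ratios are bounded in the same way. It follows that $1-r-H\le K(r-G)$. By Lemma 2(3) and (4.9), the contribution of $I$ vanishes.

Suppose $q^*=1$. The drafters' likelihood ratios are still bounded above, and the reviewer's posteriors are bounded away from $1$. So $G\le KH+O(1/n)$ on $I$, in either version. By (4.9), both $\mathbb EH$ and $\mathbb E(r-G)$ vanish. Since $r\ge\delta$ on $I$, the probability of $I$ tends to zero. Costs are at most $1$ by Lemma 2(3), so the contribution of $I$ vanishes again. This completes the proof of Theorem 1. ∎

## 5 Discussion

### Private Lobbying

Akkar (2025) observes that his theorem is unaffected if the lobbyist can address members privately. With private signals, this ability can take away almost everything the committee gains in Theorem 1.

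Suppose members cannot investigate, a case that Theorem 1 covers. Let the lobbyist send each member a private message. The messages may be correlated with each other and with the state, and are independent of the members' signals given the state. Let $u=\min_iu_i$. Let $\varepsilon$ be the total variation distance between the distributions of $(s_1,\dots,s_N)$ in the two states, and put
$$\kappa=2p\sqrt{u(1+u)\,\varepsilon}\,.$$

**Theorem 2.** Suppose lobbying is private and members cannot investigate. Under every procedure, some messages and Bayes–Nash equilibrium enact the policy with probability at least
$$\min\{1,\ p(1+u)\}-\kappa .$$
Consequently, in lobbyist-preferred equilibrium, no procedure improves either unconditional error probability by more than $\kappa$ over the dictatorship of a member with $u_i=u$.

The bound does not depend on the size of the procedure. The proof reads the dual multipliers of the lobbyist's problem as Markov chains on strategies, an idea used in Myerson's (1997) dual reduction. It then runs the chains along two paths with the same endpoint, one path for each state.

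*Proof.* A *plan* $a_i$ gives member $i$'s vote for each of her signals and each message from the procedure. Let $D_\omega(a)$ be the probability of enactment in state $\omega$ under the profile $a$. Then $|D_1(a)-D_0(a)|\le\varepsilon$ for all $a$. Some profile $a^*$ has $D_0(a^*)=D_1(a^*)=1$.

Let the lobbyist recommend plans, as in Bergemann and Morris (2016). He chooses weights $\mu_1(a),\mu_0(a)\ge0$, with totals $p$ and $1-p$, to maximise $\sum_{\omega,a}\mu_\omega(a)D_\omega(a)$. Following the recommendations is an equilibrium if, for all $i$, $a_i$ and $a_i'$,
$$\sum_{a_{-i}}\Big(u_i\,\mu_1(a)\big[D_1(a_i',a_{-i})-D_1(a)\big]-\mu_0(a)\big[D_0(a_i',a_{-i})-D_0(a)\big]\Big)\le0 .$$
This linear program is feasible, since the game without lobbying has an equilibrium.

Let $m_i(a_i,a_i')\ge0$, $\alpha_1$ and $\alpha_0$ be optimal dual variables, and define
$$(\Lambda_iF)(a)=\sum_{a_i'}m_i(a_i,a_i')\big[F(a_i',a_{-i})-F(a)\big].$$
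The value of the program is $p\alpha_1+(1-p)\alpha_0$. Dual feasibility says that, at every profile,
$$\sum_iu_i\Lambda_iD_1\ \ge\ D_1-\alpha_1,\qquad\sum_i\Lambda_iD_0\ \le\ \alpha_0-D_0 .\tag{5.1}$$
The first inequality at $a^*$ gives $\alpha_1\ge1$. The second, at a minimiser of $D_0$, gives $\alpha_0\ge0$. If $\alpha_0\ge1$, the value is at least $1$ and the bound holds. So assume $\alpha_0<1$.

Let $X_1,\dots,X_N$ be independent continuous-time Markov chains, where $X_i$ starts at $a_i^*$ and jumps at rates $m_i$. Give each chain its own clock, and put
$$F_\omega(t_1,\dots,t_N)=\mathbb E\,D_\omega\big(X_1(t_1),\dots,X_N(t_N)\big).$$
Then $\partial F_\omega/\partial t_i$ is the expectation of $\Lambda_iD_\omega$. Fix $\tau>0$, and let $T=\tau(u_1,\dots,u_N)$.

First travel from $0$ to $T$ with velocity $(u_1,\dots,u_N)$. This takes time $\tau$. Along the path, $F_1$ starts at $1$, and (5.1) gives $F_1'\ge F_1-\alpha_1$. Hence
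$$1-F_1(T)\le(\alpha_1-1)(e^\tau-1).$$

Next travel to $T$ from $T-u\tau(1,\dots,1)$, a point with nonnegative coordinates, with velocity $(1,\dots,1)$. This takes time $u\tau$. Along the path, $F_0$ starts at or below $1$, and (5.1) gives $F_0'\le\alpha_0-F_0$. Hence
$$1-F_0(T)\ge(1-\alpha_0)(1-e^{-u\tau}).$$

Now $|F_1(T)-F_0(T)|\le\varepsilon$ and $e^\tau-1\ge\tau$. Also,
$$\frac{1-e^{-u\tau}}{e^\tau-1}\ \ge\ u\,e^{-(1+u)\tau}\ \ge\ u-u(1+u)\tau .$$
Combining these inequalities gives
$$\alpha_1-1\ \ge\ (1-\alpha_0)u-u(1+u)\tau-\varepsilon/\tau .$$
Optimising over $\tau$, the value of the program is at least
$$p+(1-\alpha_0)\,pu+\alpha_0(1-p)-\kappa\ \ge\ p+\min\{pu,\,1-p\}-\kappa .$$
This is the asserted bound.

Under any procedure, then, a lobbyist-preferred equilibrium has $\Pr(\text{enact and bad})\ge\min\{pu,1-p\}-\kappa$. A dictator with $u_i=u$ can secure a payoff of zero, so under her rule this probability is at most $\min\{pu,1-p\}$. Applying the bound to her dictatorship then gives $\Pr(\text{block and good})\le\kappa$. ∎

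### A Blind Reviewer

Claim 1 needs only an informative vote from the reviewer. A committee without private signals can obtain one if it is able to keep the lobbyist's evidence from her.

Suppose $R$ knows which experiment the lobbyist chose, but not its outcome. Modify $M_n$, for large $n$, as follows. Keep the first two tracks. With probability $n^{-1/2}$, call $R$ and let her decide. With the remaining probability, do not call her, and enact with probability $\min\{k_A,k_B\}$.

**Proposition 3.** Suppose $u_A\ne u_B$ and $W_R(p)>\max\{0,v_R(p)\}$, so that information is strictly valuable to $R$ at the prior. In the modified auction, the probability of enacting a bad policy tends to zero, uniformly over experiments and equilibria. Full disclosure has an equilibrium that enacts a good policy with probability tending to one. Both errors and all information costs vanish along any sequence of experiments and equilibria that the lobbyist likes at least as much.

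*Proof.* Being called tells $R$ nothing, and her vote then decides with probability $1-O(n^{-1/2})$. Her best response therefore satisfies
$$W_R(p)-o(1)\ \le\ pu_R\pi_1-(1-p)\pi_0\ \le\ \max\{0,v_R(p)\}+|\pi_1-\pi_0| .$$
So $|\pi_1-\pi_0|$ is bounded away from zero.

The proof of Claim 1 applies with $(1,1)$ in place of $(1,0)$ in (4.3), and with $\lambda_n$ reduced by $n^{-1/2}$. The left side of (4.7) becomes $u_i\rho(t)-1$, so no condition on $\pi_0$ is needed. Hence $G+H=o(1)$ uniformly on $I=[\delta,1-\delta]$. Above $I$ we have $H\le\delta$. Below $I$ we have $H\le u_A\delta+o(1)$, because $A$ could bid zero. Since $\delta$ is arbitrary, $\mathbb EH\to0$ uniformly.

After full disclosure, the drafters know the state and rank outcomes as $R$ does. So a strategy profile that maximises $R$'s expected payoff is an equilibrium. It enacts a good policy with probability $1-o(1)$, because both drafters could bid $1$ in that state.

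If the lobbyist does at least as well, then $\mathbb E(r-G)\to0$, so the probability of each interval $I$ vanishes. The drafters' costs vanish by Lemma 2(3). The reviewer's cost is bounded, and she is called with vanishing probability. ∎

### Disagreement

Theorem 1(b) needs some difference in biases. Suppose every $u_i$ equals $u$, nobody can investigate, and lobbying is public. At each $r$, a profile of plans that maximises the common payoff $ruD_1-(1-r)D_0$ is an equilibrium.

That payoff is at least $v(r)=(1+u)r-1$, and at most $v(r)D_1+\varepsilon$. So $1-D_1\le\varepsilon/v(r)$ whenever $v(r)>0$. For small $\varepsilon$, the lobbyist can induce the belief $\max\{p,(1+u)^{-1}+\sqrt\varepsilon\}$ and secure $\min\{1,p(1+u)\}-O(\sqrt\varepsilon)$. A committee in exact agreement thus gains little from a rare signal.

### Equilibrium Selection and Scope

Claim 2 holds in every Bayes–Nash equilibrium. So the drafting auction enacts bad policies with conditional probability at most $\beta^*+o(1)$ under any selection, including equilibria in which members encourage one another to investigate. The lobbyist-preferred selection is needed for the conclusions about good policies and costs.

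Requiring sequential rationality would not weaken Theorem 1(a). Choose the votes in its proof as a limit of profiles that maximise the probability of enactment, subject to small trembles that are independent of signals. Then no message conveys information about the state, each member's vote maximises that probability after every message, and the same comparison with a dictator applies.

Theorem 1 describes a limit. The required $n$ depends on the signals and on $|u_A-u_B|$, and the ballots grow quickly with $n$. The auction also relies on small incentives and on the committee's commitment to its procedure, so Glazer and Rosenthal's (1992) doubts about mechanisms of this kind apply. I leave open whether simpler procedures can capture much of the gain, and what two-member committees can achieve.

## References

Abreu, D. and H. Matsushima (1992). "Virtual Implementation in Iteratively Undominated Strategies: Complete Information." *Econometrica* 60.

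Akkar, D. C. (2025). "Optimally Dictatorial Committees." arXiv:2507.21699.

Alonso, R. and O. Câmara (2016). "Persuading Voters." *American Economic Review* 106.

Bardhi, A. and Y. Guo (2018). "Modes of Persuasion toward Unanimous Consent." *Theoretical Economics* 13.

Basu, K. (1994). "The Traveler's Dilemma: Paradoxes of Rationality in Game Theory." *American Economic Review* 84.

Bergemann, D. and S. Morris (2016). "Bayes Correlated Equilibrium and the Comparison of Information Structures in Games." *Theoretical Economics* 11.

Chan, J., S. Gupta, F. Li and Y. Wang (2019). "Pivotal Persuasion." *Journal of Economic Theory* 180.

Gershkov, A. and B. Szentes (2009). "Optimal Voting Schemes with Costly Information Acquisition." *Journal of Economic Theory* 144.

Glazer, J. and R. Rosenthal (1992). "A Note on Abreu–Matsushima Mechanisms." *Econometrica* 60.

Heese, C. and S. Lauermann (2025). "Persuasion and Information Aggregation in Elections." *Journal of Political Economy*.

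Kamenica, E. and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

Kolotilin, A., T. Mylovanov, A. Zapechelnyuk and M. Li (2017). "Persuasion of a Privately Informed Receiver." *Econometrica* 85.

Matysková, L. and A. Montes (2023). "Bayesian Persuasion with Costly Information Acquisition." *Journal of Economic Theory* 211.

Myerson, R. (1997). "Dual Reduction and Elementary Games." *Games and Economic Behavior* 21.

Pei, H. and B. Strulovici (2021). "Robust Implementation with Costly Information." arXiv:2112.06032.

Tsakas, E., N. Tsakas and D. Xefteris (2021). "Resisting Persuasion." *Economic Theory* 72.
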